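\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=false,pdfborder={0 0 0}]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{\arg\min}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\be}{be}
\newcommand*{\trans}{^{\top}}
\newcommand*{\norm}[1]{\lVert#1\rVert}
\newcommand*{\normF}[1]{\lVert#1\rVert_{\mathsf F}}
\newcommand*{\uu}{\bm u}
\newcommand*{\ut}{\tilde{\bm u}}
\newcommand*{\krylov}{\mathcal{K}}
\newcommand*{\UU}{\mathcal{U}}

\title{On the role of the truncation size in the numerical stability of sketched GMRES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sharper of the backward error bounds for sketched GMRES in [Burke, Carson, and Ma, arXiv:2503.19086] is proportional to $\tau_k=\norm{B_{1:k}}\norm{y^{(k)}}/\norm{x^{(k)}}$, where $x^{(k)}=B_{1:k}y^{(k)}$ is the iterate and $B_{1:k}$ is the Krylov basis. We study how $\tau_k$ depends on the truncation size $t$ of the Arnoldi process in one unpreconditioned cycle. In exact arithmetic, we bound $\tau_k$ a priori in terms of $\kappa(A)^{k-t-1}$ and show that this exponent is optimal. For an individual system, however, the dependence on $t$ is arbitrary: any values larger than one can be prescribed at the final iteration for $t=1,\dotsc,T$, with $A$ arbitrarily close to an orthogonal matrix. We also prove an asymptotic result in finite precision. For every finite set $\UU$ of truncation sizes, every $\mu\in(0,1)$, and every sufficiently small unit roundoff $\uu$, we construct a system, with condition number bounded independently of $\uu$, on which the cycle is backward stable for all $t\notin\UU$, whereas its worst-case backward error in the usual rounding error model is at least $\uu^{\mu}$ for all $t\in\UU$.
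\end{abstract}

\section{Introduction}
\label{sec:introduction}
In this paper, we ask how much numerical stability is gained by additional orthogonalization when sketched GMRES (sGMRES)~\cite{NT} is applied to a nonsingular system
\[
    Ax=b,\qquad A\in\mathbb R^{n\times n}.
\]
The method replaces the orthonormal basis of GMRES by a cheaper basis $B_{1:k}$ and finds the coefficients of $x^{(k)}=B_{1:k}y^{(k)}$ from a sketched least squares problem. The usual source of this basis is the truncated Arnoldi process~\cite{Saad}, which orthogonalizes each vector against its $t$ predecessors only. In exact arithmetic the iterates do not depend on $t$, so the extra work of a larger $t$ is spent entirely on stability.

Burke, Carson, and Ma~\cite[Lemma~2]{BCM} proved that, under conditioning assumptions on $B_{1:k}$ and $AB_{1:k}$, the backward error at what they call the key dimension is $O(\uu)\tau_k$, where
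\begin{equation}\label{eq:tau}
    \tau_k=\tau_k(t)=\frac{\norm{B_{1:k}}\norm{y^{(k)}}}{\norm{x^{(k)}}}\le\kappa(B_{1:k}).
\end{equation}
This is an a posteriori bound, in which $t$ does not appear explicitly. It is natural to expect that a larger $t$ gives a better basis; see, e.g.,~\cite[Section~4.1.3]{GP}. The adaptive strategy of~\cite[Algorithm~4]{BCM} acts on this expectation and doubles $t$ when a sketched stability indicator becomes large. We examine how far the analysis of~\cite{BCM} can be turned into a statement about $t$.

We first show that the expectation is correct for the worst case. In exact arithmetic, $\tau_k$ is at most $\frac43\sqrt k\,(C\kappa(A))^{k-t-1}$, where $C$ depends only on the distortion of the sketch, and the exponent cannot be lowered (Theorem~\ref{thm:worst}).

Our main result is that nothing of the kind holds for an individual system. In exact arithmetic, the final values $\tau_n(1),\dotsc,\tau_n(T)$ can be \emph{any} numbers larger than one, for a matrix of suitable order $n$ that is as close to orthogonal as we wish (Theorem~\ref{thm:profile}). With rounding errors, and in the limit $\uu\to0$, the truncation sizes for which one cycle of sGMRES is not backward stable can form \emph{any} finite set, while $\kappa(A)$ stays bounded (Theorem~\ref{thm:fp}). For instance, they can be exactly $1,2,4,\dotsc,2^p$. We deduce a limitation of rules that adapt $t$ within a cycle (Corollary~\ref{cor:adaptive}). We also give a matrix of order $113$, with entries in $\{0,\pm1\}$ and $\kappa(A)<18$, for which the exact values satisfy $\tau_n(1)<1.31$, $\tau_n(2)>10^{16}$, and $\tau_n(3)=1$.

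Besides~\cite{BCM}, the closest work on sGMRES is that of G\"uttel and Simunec~\cite{GS}. They analyze the geometric growth of the condition number as vectors are appended to a non-orthogonal basis, and they observe that this condition number does not always predict the accuracy. The recent survey~\cite{EKN} still describes the design of cheap and reliably well-conditioned recurrences as a challenge. The idea of prescribing the behavior of a Krylov method is taken from Greenbaum, Pt\'ak, and Strako\v s~\cite{GPS}; see~\cite{DM16} for methods with non-orthogonal bases. That a longer restart cycle can slow down GMRES was shown by Embree~\cite{Embree} and studied further in~\cite{DM}. These results concern residual norms. Here the exact iterates are the same for all $t$, and what we prescribe is the stability of their representation. We know of no earlier result of this type.

We write $X_j$ for the $j$-th column of a matrix $X$ and $X_{1:j}$ for its leading $j$ columns. The symbols $\norm{\cdot}$, $\normF{\cdot}$, and $\kappa(\cdot)$ stand for the $2$-norm, the Frobenius norm, and the $2$-norm condition number. The vectors $e_j$ are the columns of the identity, and $P=[e_2,\dotsc,e_n,e_1]$ is the cyclic shift. Computed quantities carry a hat, $\uu$ is the unit roundoff, and the backward error of a vector $z$ is
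\[
    \be(z)=\frac{\norm{b-Az}}{\normF{A}\norm{z}+\norm{b}}.
\]

Section~\ref{sec:sgmres} recalls the method, and Section~\ref{sec:worst} treats the worst case. The main construction is given in Section~\ref{sec:profile}. Rounding errors and adaptive truncation are the subjects of Sections~\ref{sec:fp} and~\ref{sec:adaptive}, and Section~\ref{sec:example} contains the explicit example.

\section{Sketched GMRES with truncated Arnoldi}
\label{sec:sgmres}
We consider one cycle without preconditioning and with $x^{(0)}=0$. Let $\krylov_k=\Span\{b,\dotsc,A^{k-1}b\}$ have dimension $k$. Starting from $B_1=b/\norm b$, the truncated Arnoldi process with truncation size $t\ge1$ forms, for $j<k$,
\begin{equation}\label{eq:arnoldi}
    w_j=(I-B_jB_j\trans)\cdots(I-B_iB_i\trans)AB_j,\qquad B_{j+1}=w_j/\norm{w_j},
\end{equation}
where $i=\max(1,j-t+1)$. We call $B_i,\dotsc,B_j$ the \emph{window} of step $j$. By induction, any $t+1$ consecutive columns are orthonormal, so $w_j$ is the component of $AB_j$ orthogonal to the window. In Sections~\ref{sec:fp} and~\ref{sec:adaptive} we also allow step $j$ to use its own truncation size $t_j\ge1$.

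The following two facts hold whether or not the truncation size varies. First, the Pythagorean theorem, applied to each factor in~\eqref{eq:arnoldi}, gives
\begin{equation}\label{eq:pyth}
    AB_j=\sum_{i\le j+1}h_{ij}B_i,\qquad \sum_{i\le j+1}h_{ij}^2=\norm{AB_j}^2,\qquad h_{j+1,j}=\norm{w_j}.
\end{equation}
Second, there is a unique monic polynomial $p_j$ of degree $j-1$ such that
\begin{equation}\label{eq:poly}
    p_j(A)B_1=\norm{w_1}\cdots\norm{w_{j-1}}\,B_j.
\end{equation}
The polynomial $p_{j+1}(z)-zp_j(z)$ is a linear combination of the polynomials of the window. Hence \emph{a common divisor of the polynomials of the window also divides $p_{j+1}$}.

Let $S\in\mathbb R^{s\times n}$ be an $\epsilon$-subspace embedding for $\krylov_{k+1}$, which means that $0\le\epsilon<1$ and
\begin{equation}\label{eq:sketch}
    (1-\epsilon)\norm v^2\le\norm{Sv}^2\le(1+\epsilon)\norm v^2\qquad\text{for all }v\in\krylov_{k+1}.
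\end{equation}
The sGMRES iterate is $x^{(k)}=B_{1:k}y^{(k)}$, where $y^{(k)}=\argmin_y\norm{S(b-AB_{1:k}y)}$. If $k=n$, then $x^{(n)}=A^{-1}b$, and $\tau_n(t)$ does not depend on $S$. Note also that $1\le\norm{B_{1:k}}\le\sqrt k$.

\section{The worst case for a given truncation size}
\label{sec:worst}
The arithmetic in this section and the next is exact. Let $q_1,\dotsc,q_k$ be the orthonormal Arnoldi vectors, and let $g_j=q_{j+1}\trans Aq_j\in(0,\norm A]$. We begin by bounding the coefficients of $q_j$ in the truncated basis.

\begin{lemma}\label{lem:coef}
For $j\le k$, we have $\norm{B_{1:k}^\dagger q_j}\le\xi_j:=\prod_{i=t+1}^{j-1}(4\norm A/g_i)$, where an empty product is one.
\end{lemma}

\begin{proof}
Since $q_j=B_j$ for $j\le t+1$, we may assume $k\ge t+2$. We also scale $A$ so that $\norm A=1$. For $v=B_{1:k}y$, define the norm
\[
    |v|_*=\bigl(y_1^2+\dots+y_{t+1}^2\bigr)^{1/2}+\sum_{m\ge1}2^{m/2}|y_{t+1+m}|.
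\]
Then $|v|_*\ge\norm y$, and $|v|_*=\norm v$ on $\krylov_{t+1}$. In particular, $|Av'|_*\le\norm{v'}$ for $v'\in\krylov_t$. From~\eqref{eq:pyth} and the Cauchy--Schwarz inequality,
\[
    |AB_{t+1+m}|_*\le(2^{m+2}-1)^{1/2}\le2\cdot2^{m/2},\qquad 0\le m\le k-t-2.
\]
Together with $\norm{v'}+\sqrt3\,|y_{t+1}|\le2(\norm{v'}^2+y_{t+1}^2)^{1/2}$, this shows that $|Av|_*\le2|v|_*$ for all $v\in\krylov_{k-1}$.

For $t+1\le j<k$, we apply this to $g_jq_{j+1}=Aq_j-\sum_{i\le j}(q_i\trans Aq_j)q_i$. The first $t+1$ terms of the sum form a vector of norm at most $1=|q_{t+1}|_*$, so
\[
    g_j|q_{j+1}|_*\le2|q_j|_*+\sum_{i=t+1}^j|q_i|_*.
\]
Suppose that $|q_i|_*\le\xi_i$ for $i\le j$. Since $\xi_{i+1}\ge4\xi_i$ for $i\ge t+1$, the right-hand side is at most $(2+\frac43)\xi_j\le4\xi_j$. Thus $|q_{j+1}|_*\le\xi_{j+1}$, and the lemma follows by induction.
\end{proof}

A small $g_i$ can make the basis ill-conditioned, but it also makes the later Arnoldi coefficients of the iterate small. A related decay of these coefficients underlies the theory of inexact Krylov methods~\cite{SS}. The next theorem shows that the two effects cancel.

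\begin{theorem}\label{thm:worst}
Assume that $k\ge t+2$, that $\dim\krylov_k=k$, and that $S$ satisfies~\eqref{eq:sketch}. Then, in exact arithmetic,
\begin{equation}\label{eq:worst}
    \norm{y^{(k)}}\le\frac43\biggl(4\sqrt{\frac{1+\epsilon}{1-\epsilon}}\,\kappa(A)\biggr)^{k-t-1}\norm{x^{(k)}}.
\end{equation}
Conversely, for every $\kappa\ge1$, the supremum of $\norm{y^{(k)}}/\norm{x^{(k)}}$ over systems of order $k$ with $\kappa(A)=\kappa$ and $\dim\krylov_k=k$ is at least $\kappa^{k-t-1}$.
\end{theorem}

\begin{proof}
Write $x=x^{(k)}$, and define a linear map $G\colon\krylov_k\to\krylov_k$ by $Gv=\argmin_{z\in\krylov_k}\norm{S(v-Az)}$. Then $Gb=x$, and $GAv=v$ for $v\in\krylov_{k-1}$. Moreover, $\norm{SAGv}\le\norm{Sv}$ and~\eqref{eq:sketch} give
\[
    \norm G\le\Upsilon:=\sqrt{\frac{1+\epsilon}{1-\epsilon}}\,\norm{A^{-1}}.
\]
Let $j<k$. From $\krylov_j=\Span\{b\}+A\krylov_{j-1}$, we obtain $G\krylov_j=\Span\{x\}+\krylov_{j-1}$. Since
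\[
    q_j=GAq_j\in G\krylov_j+g_jGq_{j+1},
\]
the distance from $q_j$ to $\Span\{x\}+\krylov_{j-1}$ is at most $g_j\Upsilon$. Let $d_j$ be the distance from $x$ to $\krylov_j$. If $d_{j-1}\ne0$, the former distance equals $(1-(q_j\trans x)^2/d_{j-1}^2)^{1/2}=d_j/d_{j-1}$. In every case, therefore, $d_j\le g_j\Upsilon d_{j-1}$, and
\[
    |q_j\trans x|\le d_{j-1}\le\norm x\prod_{i=t+1}^{j-1}g_i\Upsilon,\qquad t+2\le j\le k.
\]
The component of $x$ in $\krylov_{t+1}$ has a coefficient vector of norm at most $\norm x$. Lemma~\ref{lem:coef} now gives
\[
    \norm{y^{(k)}}\le\norm x+\sum_{j=t+2}^k|q_j\trans x|\,\xi_j\le\norm x\sum_{m=0}^{k-t-1}(4\norm A\Upsilon)^m,
\]
which implies~\eqref{eq:worst} because $\norm A\Upsilon\ge1$.

For the converse, let $b=e_1$ and $0<\vartheta<\pi/2$, and define
\begin{align*}
    Ae_j&=\kappa e_{j+1}\quad(j\le t),& Ae_{t+1}&=\kappa(e_1\cos\vartheta+e_{t+2}\sin\vartheta),\\
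    Ae_j&=e_{j+1}\quad(t+2\le j<k),& Ae_k&=e_1\sin\vartheta-e_{t+2}\cos\vartheta.
\end{align*}
This is an unreduced Hessenberg matrix with orthogonal columns, $\kappa(A)=\kappa$, and the solution is $x=\kappa^{-1}e_{t+1}\cos\vartheta+e_k\sin\vartheta$. For $j\le k$, the vector $A^{j-1}e_1$ is supported on indices congruent to $j$ modulo $t+1$. The projections in~\eqref{eq:arnoldi} therefore do nothing, and $B_j=A^{j-1}e_1/\norm{A^{j-1}e_1}$. Since $e_k\trans A^{k-1}e_1=\kappa^{t+1}\sin\vartheta$, the last entry of $y^{(k)}$ is $\norm{A^{k-1}e_1}/\kappa^{t+1}$. As $\vartheta\to0$, this entry tends to $\kappa^{k-t-2}$, while $\norm x\to1/\kappa$.
\end{proof}

\begin{remark}
No bound like~\eqref{eq:worst} exists for $\kappa(B_{1:k})$. In the example above, the last row of $B_{1:k}$ tends to zero as $\vartheta\to0$, even when $\kappa(A)=1$. Thus $\tau_k$ can be smaller than $\kappa(B_{1:k})$ by an arbitrarily large factor.
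\end{remark}

\section{Prescribing the dependence on the truncation size}
\label{sec:profile}
We build $A$ from small blocks. A block of size $\ell+1$ leaves no trace in the later basis vectors if $t<\ell$ or if $t>\ell$. If $t=\ell$, it changes a factor of the basis polynomials, and the effects of consecutive blocks multiply.

Let $\UU$ be a finite nonempty set of positive integers, and choose integers $L\ge0$ and $M_\ell\ge1$ for $\ell\in\UU$. We divide the indices $1,\dotsc,n$ into the following consecutive groups:
\begin{enumerate}
    \item the index $1$;
    \item for each $\ell\in\UU$ in increasing order, \emph{chain $\ell$}, which consists of $M_\ell$ \emph{blocks} of $\ell+1$ indices;
    \item the \emph{tail} $n-L,\dotsc,n$.
\end{enumerate}
Thus $n=L+2+\sum_{\ell\in\UU}M_\ell(\ell+1)$.

Choose also $\lambda,\omega\in(0,1]$ and $c_\ell\in[0,1]$. Let $\lambda_j=\lambda$ if $j$ is the first index of a block, and $\lambda_j=0$ otherwise. Let $\omega_j=\omega$ if $n-L\le j<n$, and $\omega_j=1$ otherwise. Finally, let $v_j=e_j+c_\ell e_{j-\ell}$ if $j$ is the last index of a block of chain $\ell$, and $v_j=e_j$ otherwise. We set $b=e_1$ and
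\begin{equation}\label{eq:defA}
    Av_j=\lambda_jv_j+\omega_jv_{j+1},\qquad j<n.
\end{equation}
This defines all of $A$ except its last column, which has no influence on $B_{1:n}$ and will be chosen later. The matrix $A$ is upper Hessenberg with subdiagonal entries $\omega_j$, so $\dim\krylov_n=n$, $q_j=e_j$, $g_j=\omega_j$, and $B_{1:n}$ is upper triangular. Furthermore,
\begin{equation}\label{eq:newton}
    \nu_j(A)b=\omega_1\cdots\omega_{j-1}v_j,\qquad\text{where}\quad\nu_j(z)=\prod_{i<j}(z-\lambda_i).
\end{equation}
We write $V=[v_1,\dotsc,v_n]$ and $\Lambda=\diag(\lambda_1,\dotsc,\lambda_n)$. Since $(V-I)^2=0$, both $\norm{V-I}$ and $\norm{V^{-1}-I}$ are equal to $\max_\ell c_\ell$. We also put
\[
    \chi_\ell(z)=z^\ell(z-\lambda),\qquad \alpha_1=c_1(\lambda+c_1),\qquad\alpha_\ell=c_\ell\lambda\quad(\ell\ge2).
\]

\begin{lemma}\label{lem:structure}
Apply~\eqref{eq:arnoldi} to this system with a fixed truncation size $t$.
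\begin{enumerate}
\item[(a)] Suppose that $t\notin\UU$, or that $t\in\UU$ and $c_t=0$. Then $B_j=v_j/\norm{v_j}$ if $j$ lies in a chain $\ell>t$, and $B_j=e_j$ otherwise. In particular, $\norm{B_{1:n}\trans B_{1:n}-I}\le\max_\ell c_\ell$.
\item[(b)] Suppose that $t\in\UU$. Let $j_0$ be the first index of chain $t$, and let $j_r=j_0+r(t+1)$. If $r\ge0$, $0\le i\le t$, and $j_r+i\le j_{M_t}$, then
\begin{equation}\label{eq:pascal}
    p_{j_r+i}=\nu_{j_0}(\chi_t-\alpha_t)^r\varphi_i,\qquad
    p_{j_r+i}(A)b=\sum_{m=0}^r\binom rm(-\alpha_t)^{r-m}e_{j_m+i},
\end{equation}
where $\varphi_i$ is a monic polynomial of degree $i$ that depends only on $i$, $t$, $\lambda$, and $c_t$. If $r<M_t$, then $\nu_{j_0}(\chi_t-\alpha_t)^r$ divides $p_j$ for all $j_r\le j\le n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a block of chain $\ell$ with first index $j$. From~\eqref{eq:defA},
\begin{equation}\label{eq:block}
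\begin{split}
    Ae_{j+i}-e_{j+i+1}&\in\Span\{e_j,\dotsc,e_{j+i}\},\qquad 0\le i<\ell,\\
    Ae_{j+\ell}&=Av_{j+\ell}-c_\ell Ae_j=e_{j+\ell+1}-\alpha_\ell e_j-c_\ell e_{j+1}.
\end{split}
\end{equation}
The coefficients in these relations are the same for all blocks of the chain.

Suppose that the process enters the block with $B_j=e_j$. The earlier columns lie in $\Span\{e_1,\dotsc,e_{j-1}\}$ and play no role in the next $\ell+1$ steps. If $t>\ell$, each window contains all columns generated so far in the block. Then~\eqref{eq:block} gives $B_{j+i}=e_{j+i}$ for $i\le\ell+1$.

Now let $t<\ell$. Among $v_j,\dotsc,v_{j+\ell+1}$, the only pair that can be non-orthogonal is $v_j,v_{j+\ell}$, and its indices differ by more than $t$. In~\eqref{eq:defA}, the first term on the right is thus removed by the window and the second is orthogonal to it. Hence $B_{j+i}=v_{j+i}/\norm{v_{j+i}}$ for $i\le\ell+1$. The same argument applies for every $t$ if $c_\ell=0$.

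In all these cases, the process leaves the block with $B_{j+\ell+1}=e_{j+\ell+1}$. Since $Ae_1=e_2$, and $Ae_j=\omega e_{j+1}$ for $n-L\le j<n$, we obtain the columns stated in~(a). Each block contributes at most one symmetric pair of off-diagonal entries to the Gram matrix, of size at most $c_\ell$. This proves~(a).

In case~(b), the same reasoning gives $B_{j_0}=e_{j_0}$. Denote the sum in~\eqref{eq:pascal} by $z_{r,i}$. Vectors $z_{r,i}$ with different values of $i$ have disjoint supports, and all of them are orthogonal to the columns that precede the chain. By~\eqref{eq:block} and Pascal's rule, for $r<M_t$,
\[
    Az_{r,i}-z_{r,i+1}\in\Span\{z_{r,0},\dotsc,z_{r,i}\}\quad(i<t),\qquad
    Az_{r,t}-z_{r+1,0}=-c_tz_{r,1}.
\]
Assume inductively that the columns of the chain up to $B_{j_r+i}$ are the normalized vectors $z_{0,0},\dotsc,z_{r,i}$. In either relation, the right-hand side then lies in the span of the window. The successor of $z_{r,i}$ is orthogonal to the window, because $t+1$ consecutive vectors have distinct second indices. Hence the next column is the normalized successor.

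By the first relation in~\eqref{eq:block}, there is a monic $\varphi_i$ as described with $\varphi_i(A)e_{j_m}=e_{j_m+i}$ for all $m<M_t$. By~\eqref{eq:defA}, $\chi_t(A)e_{j_m}=e_{j_{m+1}}$ for these $m$, and $e_{j_0}=\nu_{j_0}(A)b$. This gives~\eqref{eq:pascal}. Finally, if $r<M_t$, the polynomials $p_{j_r},\dotsc,p_{j_r+t}$ are multiples of $\nu_{j_0}(\chi_t-\alpha_t)^r$. They include a complete window, so all later polynomials are multiples as well.
\end{proof}

The lemma does not describe the basis after chain $t$, where it depends on the parameters of the later chains. We do not need such a description. The divisibility property lets us control one coefficient of the solution, and the Poincar\'e--Miranda theorem~\cite{Kulpa} handles the interaction between chains. That theorem states that a continuous map $F\colon[0,\lambda]^T\to\mathbb R^T$ has a zero if, for every $t$, its component $F_t(c)$ is nonpositive on the face $c_t=0$ and nonnegative on the face $c_t=\lambda$.

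\begin{theorem}\label{thm:profile}
Let $0<\delta\le1/2$, and let $\gamma_1,\dotsc,\gamma_T\ge1+\delta$ be arbitrary. There is a real matrix $A$ of order
\[
    n=O\biggl(\delta^{-2}\sum_{t=1}^Tt\log\frac{T\gamma_t}{\delta}\biggr),\qquad\text{with}\quad\norm{A-P}\le\delta,
\]
such that, for $b=e_1$, we have $\dim\krylov_n=n$ and, in exact arithmetic,
\[
    \tau_n(t)=\gamma_t\quad(1\le t\le T),\qquad\tau_n(t)=1\quad(t>T).
\]
\end{theorem}

\begin{proof}
Take $\UU=\{1,\dotsc,T\}$, $L=0$, $\lambda=\delta/5$, and $\eta=\lambda/\sqrt T$. The vector $c=(c_1,\dotsc,c_T)$ will range over $[0,\lambda]^T$. Let
\[
    m_t=\bigl\lceil4\lambda^{-2}\log(2\gamma_t\sqrt T/\lambda^2)\bigr\rceil,\qquad M_t=m_t+2,
\]
which gives the stated order. From $\log(1+\lambda^2)\ge\lambda^2/2$ and $\lambda^2(m_t+1)\le(1+\lambda^2)^{m_t}$, we get
\begin{equation}\label{eq:mt}
    \eta\,\frac{(1+\lambda^2)^{m_t}}{\sqrt{m_t+1}}\ge\eta\lambda(1+\lambda^2)^{m_t/2}\ge2\gamma_t.
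\end{equation}
Let $i_t$ be the index $j_{m_t}$ of chain $t$, that is, the first index of its penultimate block. With signs $\sigma_t=\pm1$ to be determined, put
\[
    f=\nu_n+\eta\sum_{t=1}^T\sigma_t\nu_{i_t},\qquad x=f(A)b=e_n+\eta\sum_{t=1}^T\sigma_te_{i_t},
\]
and choose the last column of $A$ so that $Ax=b$. Since $Vx=x$ and $Ve_1=e_1$, this means that
\[
    A=V\,(P+\Lambda)\,\bigl(I-(x-e_n)e_n\trans\bigr)\,V^{-1}.
\]
The second factor is within $\lambda$ of $P$, and each of the others is within $\lambda$ of $I$. As $\lambda\le1/10$, we obtain $\norm{A-P}\le(1+\lambda)^4-1\le\delta$.

We now choose the signs. Fix $t$ and suppose that $c_t=\lambda$. Expand a polynomial of degree less than $n$ in the polynomials $p_1,\dotsc,p_n$ generated with truncation size $t$, and let $\Phi_t$ be the linear functional that returns the coefficient of $p_{i_t}$. By Lemma~\ref{lem:structure}(b), the kernel of $\Phi_t$ is spanned by
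\begin{itemize}
    \item the polynomials of degree less than $i_t-1$;
    \item the polynomials $p_{i_t+1},\dotsc,p_{i_t+t}$ given in~\eqref{eq:pascal};
    \item the multiples of $\nu_{j_0}(\chi_t-\alpha_t)^{m_t+1}$ of degree less than $n$.
\end{itemize}
For the last item, note that the $p_j$ with $j>i_t+t$ provide one such multiple of each possible degree. Neither this kernel nor $p_{i_t}$ depends on $c_\ell$ for $\ell\ne t$. Hence \emph{$\Phi_t$ is the same functional on the entire face $c_t=\lambda$}. A comparison of degrees gives $\Phi_t(\nu_{i_t})=1$ and $\Phi_t(\nu_{i_\ell})=0$ for $\ell<t$, so
\[
    \Phi_t(f)=\eta\sigma_t+\Phi_t\Bigl(\nu_n+\eta\sum_{\ell>t}\sigma_\ell\nu_{i_\ell}\Bigr).
\]
The polynomials $\nu_j$ do not depend on $c$. We can therefore choose $\sigma_T,\dotsc,\sigma_1$ in this order, independently of $c$, so that $|\Phi_t(f)|\ge\eta$ for all $t$.

On the face $c_t=\lambda$ we have $\alpha_t\ge\lambda^2$. By~\eqref{eq:pascal}, the vector $p_{i_t}(A)b$ has $m_t+1$ nonzero entries, whose absolute values sum to $(1+\alpha_t)^{m_t}$. It follows from~\eqref{eq:mt} that
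\[
    \bigl|y^{(n)}_{i_t}\bigr|=|\Phi_t(f)|\,\norm{p_{i_t}(A)b}\ge2\gamma_t.
\]
Since $\norm x\le2$, we conclude that $\tau_n(t)\ge\gamma_t$ on this face.

On the face $c_t=0$, Lemma~\ref{lem:structure}(a) shows that $B_j=e_j$ whenever $x_j\ne0$. Thus $y^{(n)}=x$ and $\tau_n(t)=\norm{B_{1:n}}\le\sqrt{1+\lambda}\le\gamma_t$.

The process~\eqref{eq:arnoldi} does not break down for any $c$, so $F_t(c)=\tau_n(t)-\gamma_t$ is continuous on $[0,\lambda]^T$. The Poincar\'e--Miranda theorem provides a point $c$ at which all $F_t$ vanish. For $t>T$, Lemma~\ref{lem:structure}(a) gives $B_{1:n}=I$.
\end{proof}

\begin{remark}
The matrices in Theorem~\ref{thm:profile} have $\kappa(A)\le3$. Theorem~\ref{thm:worst} with $S=I$ therefore forces $n=\Omega(\log\max_t\gamma_t)$. For fixed $T$ and $\delta$, the order of the construction is thus optimal up to a constant factor.
\end{remark}

\begin{remark}
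The cycle length equals the order of the matrix only for convenience. Replacing $A$ by $\diag(A,I)$ and padding $b$ with zeros changes none of the values $\tau_n(t)$. The sketch can then have far fewer rows than columns.
\end{remark}

\section{Backward stability for prescribed truncation sizes}
\label{sec:fp}
The stable cases of Lemma~\ref{lem:structure} rely on exact cancellation, and rounding errors might conceivably repair the unstable ones. We now construct systems on which neither kind of behavior can be upset by rounding errors. We consider $n$ iterations, abbreviate $B=B_{1:n}$, and assume that $s=O(n)$ and that~\eqref{eq:sketch} holds on $\mathbb R^n$ with $\epsilon\le3/4$.

Let $\ut=C_0n^{C_0}\uu$, where $C_0\ge1$ is a fixed constant. We make the following assumptions on the three steps of the method. For a suitable $C_0$, and in the absence of underflow and overflow, they follow from standard rounding error analysis~\cite{Higham}. The last two are a normwise form of the assumptions in~\cite[Section~4]{BCM}.

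\paragraph{Step 1: Generation of the basis}
We assume that $\hat B_1=B_1+\Delta B_1$ and, with $i$ as in~\eqref{eq:arnoldi},
\begin{equation}\label{eq:fp-basis}
\begin{aligned}
    \hat w_j&=(I-\hat B_j\hat B_j\trans)\cdots(I-\hat B_i\hat B_i\trans)A\hat B_j+\Delta w_j,&\qquad\norm{\Delta w_j}&\le\ut\norm A,\\
    \hat B_{j+1}&=\hat w_j/\norm{\hat w_j}+\Delta B_{j+1},&\max_l\norm{\Delta B_l}&\le\ut.
\end{aligned}
\end{equation}

\paragraph{Step 2: The sketched problem}
We assume that $\hat y$ minimizes
\begin{equation}\label{eq:fp-ls}
    \norm{Sb+\Delta g-(SA\hat B+\Delta C)y},\qquad\norm{\Delta g}\le\ut\norm b,\quad\norm{\Delta C}\le\ut\norm A\norm{\hat B}.
\end{equation}

\paragraph{Step 3: Assembly of the solution}
We assume that
\begin{equation}\label{eq:fp-x}
    \hat x=\hat B\hat y+\Delta x,\qquad\norm{\Delta x}\le\ut\norm{\hat B}\norm{\hat y}.
\end{equation}

\medskip
Our first lemma compares the computed basis with the exact one. It applies to any system with $\dim\krylov_n=n$.

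\begin{lemma}\label{lem:perturb}
Assume that~\eqref{eq:arnoldi} and~\eqref{eq:fp-basis} use the same truncation sizes $t_j$, and let
\[
    D_j=\ut\prod_{i<j}\frac{16\norm A}{\norm{w_i}}=\frac{\ut\,(16\norm A)^{j-1}}{\norm{p_j(A)B_1}}.
\]
If $D_n\le1/10$, then no $\hat w_j$ with $j<n$ vanishes, and $\norm{\hat B-B}\le\frac{16}{15}D_n$.
\end{lemma}

\begin{proof}
By~\eqref{eq:pyth}, $D_{j+1}\ge16D_j$, so $\sum_{l\le j}D_l\le\frac{16}{15}D_j$. It therefore suffices to prove that $\norm{\hat B_j-B_j}\le D_j$. This holds for $j=1$. Suppose that it holds up to some $j<n$. Then $\norm{\hat B_l\hat B_l\trans-B_lB_l\trans}\le2.1D_l$ for $l\le j$. Since the exact projectors have norm at most one, the products in~\eqref{eq:arnoldi} and~\eqref{eq:fp-basis} differ by at most
\[
    \prod_{l\le j}(1+2.1D_l)-1\le e^{2.24D_j}-1\le3D_j.
\]
Consequently,
\[
    \norm{\hat w_j-w_j}\le\norm A\,(3.3D_j+D_j+\ut)\le6\norm AD_j=\tfrac38\norm{w_j}D_{j+1}<\norm{w_j}.
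\]
Normalization gives $\norm{\hat B_{j+1}-B_{j+1}}\le2\norm{\hat w_j-w_j}/\norm{w_j}+\ut\le D_{j+1}$.
\end{proof}

We now specialize the construction of Section~\ref{sec:profile} by taking
\begin{equation}\label{eq:params}
    \lambda=\tfrac1{16},\qquad c_\ell=\tfrac14,\qquad L\ge\max\UU,\qquad M_\ell=2\Bigl\lceil\frac L{\ell+1}\Bigr\rceil,\qquad Ae_n=e_1.
\end{equation}
Then $A=V(P+\Lambda)\diag(\omega_1,\dotsc,\omega_n)V^{-1}$, the solution is $x=e_n$, and
\begin{equation}\label{eq:facts}
    \norm A\le2,\qquad\norm{A^{-1}}\le2/\omega,\qquad e_1\trans A=e_n\trans,\qquad n\le7|\UU|L.
\end{equation}
By~\eqref{eq:poly} and~\eqref{eq:newton}, the last row of the exact basis is
\begin{equation}\label{eq:rho}
    e_n\trans B=\rho\,e_n\trans,\qquad\rho=\omega^L/\norm{p_n(A)b}\le1.
\end{equation}
A well-conditioned basis thus requires $\norm{p_n(A)b}$ to be of order $\omega^L$. For small $\omega$, the factor acquired in chain $t$ prevents this, even if the truncation size is changed in the tail.

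\begin{lemma}\label{lem:large}
Assume~\eqref{eq:params}. Suppose that $t_j=\ell\in\UU$ for $j<n-L$ and that $t_j\le L$ for $j\ge n-L$. Then $\norm{p_n(A)b}\ge6\cdot16^{-n}$.
\end{lemma}

\begin{proof}
Let $r=M_\ell/2$. Then $r(\ell+1)\ge L$, and the index $j_r$ of chain $\ell$ is at most $n-2L$. By Lemma~\ref{lem:structure}(b), $(\chi_\ell-\alpha_\ell)^r$ divides $p_j$ for $n-2L\le j\le n-L$. The remaining windows begin after index $n-2L$, so it also divides $p_n$.

For $|z|\le3/16$, we have $|\chi_\ell(z)|\le\frac14(3/16)^\ell<\alpha_\ell$, because $\alpha_1=5/64$ and $\alpha_\ell=1/64$ for $\ell\ge2$. Hence $p_n$ has a monic divisor $\psi\in\mathbb C[z]$ of degree $L$ whose zeros have modulus larger than $3/16$.

Write $p_n=\sum_{j=1}^n\beta_j\nu_j$. The rational function $p_n/(\psi\,\nu_{n-L+1})$ equals $1/z+O(z^{-2})$ at infinity, and it can have poles only at $0$ and $1/16$. Therefore
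\[
    1=\frac1{2\pi\mathrm i}\oint_{|z|=1/8}\frac{p_n(z)\,dz}{\psi(z)\,\nu_{n-L+1}(z)}
     =\sum_{j=1}^{n-L}\frac{\beta_j}{2\pi\mathrm i}\oint_{|z|=1/8}\frac{\nu_j(z)\,dz}{\psi(z)\,\nu_{n-L+1}(z)},
\]
where the terms with $j>n-L$ drop out because their integrands are analytic in the disc. The $j$-th integrand is the reciprocal of a product of $n+1-j$ linear factors, each of modulus at least $1/16$ on the circle. Thus
\[
    1\le\frac18\sum_{j=1}^{n-L}|\beta_j|\,16^{n+1-j}\le\frac2{15}\,16^n\max_{j\le n-L}|\beta_j|.
\]
By~\eqref{eq:newton}, $\beta_1,\dotsc,\beta_{n-L}$ are the leading entries of $V^{-1}p_n(A)b$. The claim follows from $\norm{V^{-1}}\le5/4$.
\end{proof}

Lemmas~\ref{lem:perturb} and~\ref{lem:large} lose factors that are exponential in $n$, but these factors do not depend on $\omega$. A small constant $\omega$ makes them negligible.

\begin{theorem}\label{thm:fp}
Let $\UU$ be a finite nonempty set of positive integers, and let $0<\mu<1$. There is a constant $K$, depending only on $|\UU|$ and $\mu$, with the following property. For every sufficiently small $\uu$, there is a system of order $n=O(\log(1/\uu))$ with $\kappa(A)\le K$ for which the statements below hold for all errors satisfying~\eqref{eq:fp-basis}--\eqref{eq:fp-x}.
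\begin{enumerate}
\item[(a)] If $t\notin\UU$, then $\kappa(\hat B)\le2$ and $\be(\hat x)\le15\ut$.
\item[(b)] If $t\in\UU$, then every $y\in\mathbb R^n$ with $\norm{b-A\hat By}\le\norm b/2$ satisfies
\begin{equation}\label{eq:fp-tau}
    \frac{\norm{\hat B}\norm y}{\norm{\hat By}}\ge\uu^{\mu-1}.
\end{equation}
Moreover, let $y\in\mathbb R^n$ be arbitrary, and obtain $y'$ from $y$ by multiplying one entry of largest modulus by $1+\uu$. Then
\begin{equation}\label{eq:fp-be}
    \max\bigl\{\be(\hat By),\,\be(\hat By')\bigr\}\ge\uu^\mu.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Use~\eqref{eq:params} with
\[
    a=\lceil280|\UU|/\mu\rceil,\qquad\omega=2^{-a},\qquad L=\bigl\lfloor a^{-1}(1-\mu/2)\log_2(1/\uu)\bigr\rfloor.
\]
For small $\uu$ we have $L\ge\max\UU$, as required. By~\eqref{eq:facts}, we may take $K=4/\omega$, and
\begin{equation}\label{eq:scales}
    2^n\le\uu^{-\mu/40},\qquad\omega\,\uu^{\mu/2-1}\le\omega^{-L}\le\uu^{\mu/2-1}.
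\end{equation}
In particular, $\ut\,32^n\omega^{-L}\le C_0n^{C_0}\uu^{3\mu/8}\le1$ for small $\uu$. Together with~\eqref{eq:rho}, this gives $D_n\le\rho/32$. For any truncation sizes, Lemma~\ref{lem:perturb} therefore yields
\begin{equation}\label{eq:close}
    \norm{\hat B-B}\le\rho/30\le1/30.
\end{equation}

Let $t\notin\UU$. By Lemma~\ref{lem:structure}(a) and~\eqref{eq:close}, the singular values of $\hat B$ lie in $[3/4,5/4]$. Hence $\kappa(\hat B)\le2$ and $\norm{\Delta C}\le2.5\ut$. We compare the minimizer $\hat y$ of~\eqref{eq:fp-ls} with $y_*=\hat B^{-1}e_n$, which satisfies $A\hat By_*=b$ and $\norm{y_*}\le4/3$. This gives
\[
    \norm{S(b-A\hat B\hat y)}\le2\norm{\Delta g}+\norm{\Delta C}(\norm{y_*}+\norm{\hat y})\le\ut\,(6+2.5\norm{\hat y}).
\]
Since $\sigma_{\min}(S)\ge1/2$, it follows from~\eqref{eq:fp-x} that $\norm{b-A\hat x}\le\ut\,(12+7.5\norm{\hat y})$. Also, \eqref{eq:fp-x} implies $\norm{\hat y}\le2\norm{\hat x}$, and $\normF A\ge1$. This proves~(a).

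Let $t\in\UU$, and put $\Gamma=16^{-n}\omega^{-L}$. By~\eqref{eq:scales}, for small $\uu$,
\begin{equation}\label{eq:Gamma}
    \uu\,\Gamma\le1,\qquad\omega\Gamma\ge\omega^2\uu^{3\mu/5-1}\ge10n\,\uu^{\mu-1}.
\end{equation}
Lemma~\ref{lem:large} gives $\rho\le1/(6\Gamma)$, so $\norm{e_n\trans\hat B}\le1/(5\Gamma)$ by~\eqref{eq:rho} and~\eqref{eq:close}. Since $e_1\trans A=e_n\trans$, every $y$ satisfies
\[
    \norm{b-A\hat By}\ge|1-e_n\trans\hat By|\ge1-\frac{\norm y}{5\Gamma}.
\]
If the left-hand side is at most $1/2$, then $\norm y\ge2.5\Gamma$ and $\norm{\hat By}\le1+\norm{A^{-1}}/2\le2/\omega$. All columns of $\hat B$ have norm at least $29/30$. The quotient in~\eqref{eq:fp-tau} is thus at least $\omega\Gamma$, and~\eqref{eq:fp-tau} follows from~\eqref{eq:Gamma}.

To prove~\eqref{eq:fp-be}, let $\zeta_0=\uu\,\omega\Gamma/(2\sqrt n)\le\omega/2$. We claim that one of $\hat By$ and $\hat By'$ has residual norm at least $\zeta_0$. This is clear if $\norm{b-A\hat By}>1/2$. Otherwise $\norm y\ge2.5\Gamma$, and the claim follows from
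\[
    \norm{A\hat B(y'-y)}\ge\frac\omega2\cdot\frac{29}{30}\cdot\frac{2.5\,\uu\,\Gamma}{\sqrt n}\ge2\zeta_0.
\]
A vector $z$ with residual norm $\zeta\ge\zeta_0$ has $\norm z\le1+2\zeta/\omega$, so
\[
    \be(z)\ge\frac{\zeta}{2\sqrt n\,(1+2\zeta/\omega)+1}\ge\frac{\zeta_0}{5\sqrt n}=\frac{\uu\,\omega\Gamma}{10n}\ge\uu^\mu.
\]
Here we used that the first fraction increases with $\zeta$, and then~\eqref{eq:Gamma}.
\end{proof}

\begin{remark}
For $y=\hat y$, both vectors in~\eqref{eq:fp-be} are admissible outcomes of~\eqref{eq:fp-x}. For $t\in\UU$, the worst-case backward error of the cycle is therefore at least $\uu^\mu$. Since $y$ is arbitrary, neither a better sketch, nor a regularized least squares solver, nor earlier termination can lower this bound. Inequality~\eqref{eq:fp-tau} holds for every computed basis, whereas~\eqref{eq:fp-be} does not exclude a fortunate rounding in Step~3.
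\end{remark}

\begin{remark}
Theorem~\ref{thm:fp} is asymptotic. Its proof gives $K=2^{O(|\UU|/\mu)}$, and the constants are too large to yield a statement about double precision. The nearly orthogonal matrices of Theorem~\ref{thm:profile} also tolerate sufficiently small errors. For them, Lemmas~\ref{lem:coef} and~\ref{lem:perturb} give $\norm{B^{-1}}\norm{\hat B-B}\le\theta:=\sqrt n\,144^n\ut$ whenever $\theta\le1/2$. In that case, $\norm{\hat B}\norm{\hat B^{-1}x}/\norm x=(1+O(\theta))\gamma_t$ for all $t\le T$.
\end{remark}

\section{Consequences for adaptive truncation}
\label{sec:adaptive}
Consider a rule that starts with truncation size $t_0$ and keeps it until an indicator reaches a threshold $\Theta$. After that, it may choose the sizes $t_j$ in any way. We allow the indicator at iteration $k$ to be $\kappa(S\hat B_{1:k})$, $\kappa(SA\hat B_{1:k})$, or
\[
    \tilde\tau_k=\frac{\norm{S\hat B_{1:k}}\normF A\norm y}{\norm{SA\hat B_{1:k}y}}\qquad\text{for some }y\ne0,
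\]
evaluated exactly on the computed basis. The rule of~\cite[Algorithm~4]{BCM} uses $\tilde\tau_k$, and it is run there with $\Theta=1/\uu$.

\begin{corollary}\label{cor:adaptive}
Let $t_0\ge1$ and $0<\mu<1$. Take the system constructed in Theorem~\ref{thm:fp} for $\UU=\{t_0\}$, on which every fixed $t\ne t_0$ is backward stable. For sufficiently small $\uu$, conclusions~\eqref{eq:fp-tau} and~\eqref{eq:fp-be} hold for the basis generated by the adaptive rule in each of the following cases:
\begin{enumerate}
    \item[(i)] $\Theta\ge1/\uu$;
    \item[(ii)] $\Theta\ge\uu^{-\mu}$, and the rule uses no truncation size larger than $n/7$.
\end{enumerate}
\end{corollary}

\begin{proof}
First consider a run with the fixed size $t_0$. Lemma~\ref{lem:coef} bounds $\norm{B_{1:k}^\dagger}$ by $\sqrt n\,8^n$ for $k\le n-L$, and by $\sqrt n\,8^n\omega^{-L}$ for all $k\le n$. Lemmas~\ref{lem:perturb} and~\ref{lem:large} give $\norm{\hat B-B}\le512^n\ut$. By~\eqref{eq:scales},
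\[
    \norm{B_{1:k}^\dagger}\norm{\hat B-B}\le C_0n^{C_0+1/2}\uu^{\mu/5}\le1/2
\]
for small $\uu$. Hence $\kappa(\hat B_{1:k})\le4n\,\uu^{-3\mu/40}$ for $k\le n-L$, and $\kappa(\hat B_{1:k})\le4n\,\uu^{17\mu/40-1}$ for $k\le n$. Since $\kappa(S)\le\sqrt7$, each indicator is at most $\sqrt{7n}\,K\kappa(\hat B_{1:k})$. For small $\uu$, it is therefore less than $\uu^{-\mu}$ when $k\le n-L$, and less than $1/\uu$ when $k\le n$.

Until the rule changes the truncation size, its columns are the initial part of such a fixed run. In case~(i) it consequently never makes a change, and Theorem~\ref{thm:fp}(b) applies. In case~(ii) it uses $t_j=t_0$ for $j<n-L$ and $t_j\le n/7\le L$ afterwards. Lemma~\ref{lem:large} and~\eqref{eq:close} hold for this sequence of sizes, and the proof of Theorem~\ref{thm:fp}(b) uses nothing else about the truncation.
\end{proof}

\begin{remark}
In case~(ii), the damage is done while the indicators are still below $\uu^{-\mu}$, and windows proportional to the cycle length cannot undo it. The corollary concerns a single cycle. It does not rule out a recovery by restarting, which is the subject of~\cite[Theorem~2]{BCM}.
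\end{remark}

\section{An explicit example}
\label{sec:example}
We end with a small instance for which $\tau_n(t)$ can be evaluated by hand in exact arithmetic. Take $\UU=\{2\}$, $\lambda=c_2=1$, $L=0$, and $M_2=M$, so that $n=3M+2$. Then $b=e_1$, and the matrix is given by $Ae_1=e_2$, $Ae_n=e_1$, and
\[
    Ae_j=e_j+e_{j+1},\qquad Ae_{j+1}=e_j+e_{j+2},\qquad Ae_{j+2}=e_{j+3}-e_j-e_{j+1}
\]
for $j=2,5,\dotsc,n-3$. We have $A=VP(I+P\trans\Lambda)V^{-1}$. Up to permutations, $V$ and $I+P\trans\Lambda$ are direct sums of an identity matrix and copies of $\bigl[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\bigr]$. Hence $\kappa(A)\le\bigl((3+\sqrt5)/2\bigr)^3<18$ for every $M$.

For $t=1$, each block produces the columns $e_j$, $e_{j+1}$, and $(e_j+e_{j+2})/\sqrt2$. Thus $\kappa(B)=1+\sqrt2$ and $\tau_n(1)=(1+1/\sqrt2)^{1/2}<1.31$. For $t\ge3$, we have $B=I$ and $\tau_n(t)=1$.

For $t=2$, Lemma~\ref{lem:structure}(b) shows that $B_{2+3r}$ is the normalized vector $(\chi_2(A)-I)^re_2$ for $0\le r\le M$. The solution is
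\[
    e_n=\chi_2(A)^Me_2=\sum_{r=0}^M\binom Mr(\chi_2(A)-I)^re_2.
\]
By~\eqref{eq:pascal} and the Cauchy--Schwarz inequality,
\[
    \tau_n(2)^2\ge\norm{y^{(n)}}^2=\sum_{0\le m\le r\le M}\binom Mr^2\binom rm^2\ge9^M\Big/\binom{M+2}2.
\]
For $M=37$, that is, $n=113$, this gives $\tau_n(2)>1.6\times10^{16}$.

\section{Conclusions}
\label{sec:conclusions}
We have examined how far the stability analysis of~\cite{BCM} can be expressed in terms of the truncation size. In exact arithmetic, its factor $\tau_k$ has an a priori bound that does not involve the condition number of the basis, and the optimal exponent of $\kappa(A)$ in this bound is $k-t-1$. For an individual system of sufficiently large order, the final values of $\tau$ at different truncation sizes are unrelated, even when the matrix is nearly orthogonal. In the rounding error model of Section~\ref{sec:fp}, and for sufficiently small $\uu$, any finite set of truncation sizes can be the set for which one cycle is unstable. A proof that increasing $t$ improves the stability of a cycle must therefore use more about the system than a bound on $\kappa(A)$.

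The systems in Sections~\ref{sec:profile}--\ref{sec:example} have special right-hand sides, and GMRES stagnates on them until the last iteration. We do not know whether the same freedom exists for normal matrices, for random right-hand sides, or over several restart cycles.

\end{document}
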